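\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\begin{center}
{\Large \bf The Information Ratio of Weighted Secret Sharing,\\[4pt] up to a Factor Logarithmic in the Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\begin{minipage}{14cm}
{\bf Abstract.} Beimel, Tassa and Weinreb (2008), Farr\`as and Padr\'o (2012) and Hameed and Slinko (2013) studied which weighted threshold access structures are ideal. We ask how far from ideal the other ones can be. For $n$ players with integer weights at most $W$, Shamir's scheme has information ratio at most $W$. We construct a perfect linear scheme with information ratio $O(n\log (2W))$ for secrets of $\Theta(n\log n)$ bits. We also show that some of these structures require information ratio $\Omega(\min(n,W))$ in every perfect scheme. Hence, in the worst case, Shamir's scheme is optimal up to a constant factor when $W=O(n)$, while for larger polynomially bounded weights the optimal ratio lies between $\Omega(n)$ and $O(n\log n)$. For unrestricted weights our upper bound is $O(n^2\log n)$.
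\end{minipage}
\end{center}
\bigskip

\section{Introduction}

In a secret sharing scheme a dealer gives each of $n$ players a share of a secret. The scheme is perfect if the authorised coalitions can recover the secret from their shares and all other coalitions learn nothing about it. The family of authorised coalitions is the access structure. The usual measure of efficiency is the information ratio, which is the size of the largest share divided by the size of the secret. It is never less than one, and the schemes for which it equals one are called ideal.

Weighted threshold access structures appear already in \citet{Shamir}. Each player has a weight, and a coalition is authorised when its total weight reaches a quota. The ideal ones among them were described in terms of composition by \citet{BTW} and \citet{FP}, and \citet{HS} investigated which compositions of the indecomposable ones remain weighted. The lists obtained in those papers are very restrictive. An organisation whose weights are given in advance will seldom find its access structure there, and it then needs to know how large the shares must be.

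For this question the known bounds are far apart. If the weights are integers not exceeding $W$, then Shamir's scheme, in which a player of weight $w$ receives $w$ values of a polynomial, has ratio at most $W$. This may be exponential in $n$. \citet{BW} worked with the binary digits of the weights and obtained perfect schemes with shares of size $n^{O(\log n)}$. To our knowledge, no better general bound has been published. Smaller shares are known if security is only computational \citep{BW}, if there is a gap between the weights of authorised and nonauthorised coalitions \citep{BHS,Garg}, or if the access structure may be replaced by an approximation \citep{FG}. Special classes were studied by \citet{MPSV} and \citet{CMP}. As for lower bounds, the method of \citet{Csirmaz} gives $\Omega(n/\log n)$. Recently \citet{Williamson} proved a bound $\Omega(n)$ for an access structure which is not weighted.

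In this paper we determine the worst case up to a factor proportional to the number of binary digits of $W$. The information ratio grows linearly with the weights until they are comparable with the number of players, and at most logarithmically afterwards. Our schemes are perfect and realise the access structure exactly. Like \citet{HS}, we use the language of simple games, but we do not need the classification of the ideal ones.\par\medskip

Section~2 contains the background on games and schemes. In Section~3 we recall that a linear scheme can be obtained by writing the identity matrix as a sum of terms of small rank, one for each player. For secrets consisting of one field element this is the description of the span programs of \citet{KW} given by \citet{Gal}.

In Section~4 we construct rational functions whose poles are distributed among the players. They are matrix valued, which allows a player of small fractional weight to have a proportionally small share, as in the ramp schemes of \citet{BM}.

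Section~5 contains the key step. We show that one system of bounded weights can be exchanged for a comparable one at a cost of $O(n)$ in the information ratio. The proof interpolates a function of two variables first along the rows and then along the columns of a grid, a device familiar from \citet{BGW}. The grid has about $n^2$ nodes, but the players pay only for its $O(n)$ lines.

In Section~6 we scale the weights down, and then repeatedly double them and subtract integers to keep them below $2$. After $\lfloor\log_2W\rfloor$ steps all nonzero weights equal $1$. Each step is an exchange of the kind studied in Section~5, and this gives the upper bound.

Section~7 proves the lower bound. The counting argument is a reformulation of the one used by \citet{Williamson}. What is new is a weighted game, with weights linear in $n$, to which it applies.

In Section~8 we combine the two results. If $\sigma(n,W)$ denotes the largest optimal information ratio of a game with $n$ players and integer weights at most $W$, then
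\[
\tfrac1{16}\min(n,W)\ \le\ \sigma(n,W)\ \le\ \min\bigl(W,\ 300\,n\log_2(2W)\bigr).
\]
For polynomially bounded weights the two sides differ by a factor $O(\log n)$. For unrestricted weights we obtain $\Omega(n)$ and $O(n^2\log n)$, and we do not close that gap.

\section{Preliminaries}

\subsection{Simple Games}

The set of players is $[n]=\{1,\ldots,n\}$, and its subsets are called coalitions. For a vector $u\in\mathbb{R}^n$ and a coalition $X$ we write $u(X)=\sum_{i\in X}u_i$. Logarithms are to the base $2$.

\begin{definition}
A {\em simple game} is a partition of all coalitions into {\em winning} and {\em losing} ones such that $\emptyset$ is losing, $[n]$ is winning, and supersets of winning coalitions are winning. It is {\em weighted}, and is denoted $[q;w_1,\ldots,w_n]$, if there are nonnegative weights $w_i$ and a quota $q$ such that $X$ is winning exactly when $w(X)\ge q$.
\end{definition}

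If the weights are integers, we round the quota up to an integer. The following bound is classical \citep{Muroga}. We need it only for Corollary~\ref{cor:all}.

\begin{theorem}
\label{muroga}
Every weighted game on $n$ players has a representation with nonnegative integer weights not exceeding $(n+1)^{(n+1)/2}$.
\end{theorem}

\subsection{Secret Sharing Schemes}

\begin{definition}
A {\em perfect scheme} for a game $G$ consists of finitely valued random variables $S,S_1,\ldots,S_n$, the secret and the shares, such that $H(S)>0$, the shares of every winning coalition determine $S$, and the shares of every losing coalition are jointly independent of $S$. Its {\em information ratio} is $\max_iH(S_i)/H(S)$, where $H$ is the Shannon entropy. The infimum of the information ratios of perfect schemes for $G$ is denoted $\sigma(G)$.
\end{definition}

A scheme is {\em linear} over a finite field $\F$ if the secret and the shares are linear functions of a uniformly random vector over $\F$. The secret may consist of several field elements; some authors call such schemes multilinear. If the secret is uniform in $\F^m$ and all shares lie in $\F^r$, the information ratio is at most $r/m$.

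In expressions involving entropy and mutual information we identify players with their shares. We will use one standard inequality.

\begin{lemma}
\label{info}
If $C$ is losing and both $C\cup\{a\}$ and $C\cup\{b\}$ are winning, then $I(a;b\mid C)\ge H(S)$ in every perfect scheme.
\end{lemma}

\begin{proof}
Since $a$ and $C$ determine $S$, we have $I(a;b\mid C)=I(a,S;b\mid C)\ge I(S;b\mid C)=H(S)$.
\end{proof}

\section{Decompositions of the Identity}

In Sections 3--6 we fix a game $G$ and a finite field $\F$ with algebraic closure $\Fb$. Let $\cX$ be the set of minimal winning coalitions of $G$ and $\cY$ the set of its maximal losing coalitions. In these sections $X$ always ranges over $\cX$ and $Y$ over $\cY$.

\begin{definition}
A {\em kernel} of order $m$ is a function $K$ which assigns to each pair $(X,Y)$ an $m\times m$ matrix over $\Fb$. Its {\em rank} is the least $r$ for which there is a factorisation
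\[
K(X,Y)=L(Y)R(X)
\]
with $m\times r$ matrices $L(Y)$ and $r\times m$ matrices $R(X)$. The kernel {\em belongs to player} $i$ if $K(X,Y)=0$ whenever $i\notin X\setminus Y$.
\end{definition}

The rank of $K$ is the ordinary rank of the block matrix with block $K(X,Y)$ in row $Y$ and column $X$. So rank is subadditive, and a kernel with entries in $\F$ has an optimal factorisation over $\F$. Multiplication by a scalar function of the form $f(X)g(Y)$ does not increase the rank.

\begin{definition}
For kernels $K,K'$ of the same order we write $K\equiv_rK'$ if
\[
K-K'=K_1+\cdots+K_n,
\]
where each $K_i$ has entries in $\F$, has rank at most $r$, and belongs to player $i$.
\end{definition}

If $K\equiv_rK'$ and $K'\equiv_{r'}K''$, then $K\equiv_{r+r'}K''$. By $\Id_m$ we denote both the identity matrix and the constant kernel with this value.

\begin{proposition}
\label{scheme}
If $\Id_m\equiv_r0$, then $G$ has a perfect linear scheme with secret in $\F^m$ and shares in $\F^r$.
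\end{proposition}

\begin{proof}
Let $\Id_m=\sum_iK_i$. We factorise $K_i$ on the pairs with $i\in X$ and $i\notin Y$ and extend the factors by zero. This gives $K_i(X,Y)=L_i(Y)R_i(X)$ over $\F$, with inner dimension $r$, where $R_i(X)=0$ for $i\notin X$ and $L_i(Y)=0$ for $i\in Y$.

To share a row vector $S\in\F^m$ the dealer chooses row vectors $k_Y\in\F^m$, $Y\in\cY$, uniformly subject to $\sum_Yk_Y=S$. Player $i$ receives $S_i=\sum_Yk_YL_i(Y)$. A coalition $X\in\cX$ recovers the secret as
\[
\sum_{i\in X}S_iR_i(X)=\sum_Yk_Y\sum_{i=1}^nK_i(X,Y)=S.
\]
The shares of a coalition $Y\in\cY$ depend only on the vectors $k_{Y'}$ with $Y'\ne Y$, and these are jointly independent of $S$. It remains to note that every winning coalition contains a member of $\cX$ and every losing coalition is contained in a member of $\cY$.
\end{proof}

\begin{definition}
A {\em balance} is a function of the form $D(X,Y)=b(Y)-a(X)$, where $a$ and $b$ take integer values.
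\end{definition}

Integer constants and integer linear combinations of balances are balances. If $D$ is a balance and $x\in\Fb$ is nonzero, then multiplication by $x^D$ does not increase the rank of a kernel. We will usually omit the arguments $X,Y$; equations and inequalities are then meant to hold for all pairs.

\section{Rational Functions with Poles Owned by Players}

The {\em degree} of a rational function in one variable is the degree of its numerator minus that of its denominator. The zero function has degree $-\infty$. In the next lemma player $i$ should be thought of as having the fractional weight $U_i/N$.

\begin{lemma}
\label{poles}
Let $1\le m\le N$ and $U_1,\ldots,U_n\ge0$ be integers, and let $D$ be a balance such that
\begin{equation}
\label{degcond}
U(Y)-U(X)\le ND+N-m.
\end{equation}
Let $\Xi_1,\ldots,\Xi_n$ be disjoint subsets of $\F\setminus\{0\}$ with $|\Xi_i|=U_i$, and let $\Xi$ be their union. Then to each pair $(X,Y)$ we can assign an $m\times m$ matrix $\Phi(x)$ over $\F(x)$ so that
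\begin{enumerate}
\item[(a)] $\Phi(0)=\Id_m$;
\item[(b)] all entries of $\Phi(x)$ have degree at most $D$;
\item[(c)] the matrix $\Phi(x)-\sum_{\xi\in\Xi}K_\xi/(x-\xi^N)$ has polynomial entries, where, for $\xi\in\Xi_i$, $K_\xi$ is a kernel over $\F$ of rank at most $1$ which belongs to player $i$;
\item[(d)] if $x_0\in\Fb$ is different from all $\xi^N$, $\xi\in\Xi$, then the kernel $\Phi(x_0)$ has rank at most $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=T^N$. The field $\F(T)$ has the basis $1,T,\ldots,T^{N-1}$ over $\F(x)$. For $f\in\F(T)$ let $[f]$ be the matrix of multiplication by $f$ in this basis, so that
\begin{equation}
\label{mult}
T^af(T)=\sum_{b=0}^{N-1}T^b\,[f]_{ba}(T^N),\qquad 0\le a<N.
\end{equation}
The map $f\mapsto[f]$ is a ring homomorphism. If $f$ is a polynomial, then $[f]$ has polynomial entries, and $[f](x_0)$ is the matrix of multiplication by $f$ in $\Fb[T]/(T^N-x_0)$. We denote by $\langle f\rangle$ the upper left $m\times m$ block of $[f]$.

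For a coalition $C$ let $e_C(T)=\prod_{i\in C}\prod_{\xi\in\Xi_i}(T-\xi)$. The matrix $[e_C](0)$ is lower triangular with all diagonal entries equal to $e_C(0)\ne0$. So $M_C=\langle e_C\rangle(0)$ is invertible, and we may define
\[
\Phi(x)=M_Y^{-1}\,\langle e_Y/e_X\rangle(x)\,M_X.
\]

If $x_0$ is as in (d), then $e_X$ is coprime to $T^N-x_0$, and hence
\[
[e_Y/e_X](x_0)=[e_Y](x_0)\,[e_X](x_0)^{-1}.
\]
Keeping the first $m$ rows of the first factor and the first $m$ columns of the second, we get a factorisation of inner dimension $N$. This proves (d). For $x_0=0$ both factors are lower triangular. On lower triangular matrices, passing to the upper left block preserves products and inverses. So $\langle e_Y/e_X\rangle(0)=M_YM_X^{-1}$, which proves (a).

The nonzero terms on the right of \eqref{mult} have degrees in $T$ which are distinct modulo $N$. Therefore none of them has degree greater than $a+\deg f$. For $f=e_Y/e_X$ and $a<m$, condition \eqref{degcond} gives
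\[
N\deg[f]_{ba}\le m-1+U(Y)-U(X)<N(D+1).
\]
Since $D$ is an integer, (b) follows.

The roots of $e_X$ are simple, so
\[
\frac{e_Y}{e_X}=\text{a polynomial}+\sum_{\xi\in\Xi}\frac{r_\xi}{T-\xi},
\]
where, for $\xi\in\Xi_i$, we have $r_\xi=e_Y(\xi)/e_X'(\xi)$ if $i\in X$, and $r_\xi=0$ otherwise. Thus $r_\xi$ is a function of $X$ times a function of $Y$, and it vanishes unless $i\in X\setminus Y$. Let $g_\xi$ be the polynomial $(T^N-\xi^N)/(T-\xi)$. Then
\[
\left[\frac1{T-\xi}\right]=\frac{[g_\xi](x)}{x-\xi^N}=\frac{[g_\xi](\xi^N)}{x-\xi^N}+\text{a polynomial matrix}.
\]
Modulo $T^N-\xi^N$ we have $Tg_\xi=\xi g_\xi$, so the image of multiplication by $g_\xi$ is spanned by $g_\xi$. Hence $[g_\xi](\xi^N)$ has rank one, and (c) holds with $K_\xi=r_\xi M_Y^{-1}\langle g_\xi\rangle(\xi^N)M_X$.
\end{proof}

We will use $\Phi$ in homogeneous form. A rational function is {\em regular} at a point if it can be written with a denominator that does not vanish there.

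\begin{corollary}
\label{homog}
The entries of $\Psi(u,v)=u^D\Phi(v/u)$ are regular at every point $(u,v)\ne(0,0)$ of $\Fb^2$ which lies on none of the lines $v=\xi^Nu$, $\xi\in\Xi$. For $u\ne0$ we have $\Psi(u,0)=u^D\Id_m$.
\end{corollary}

\begin{proof}
At points with $u\ne0$ this follows from (c) and (a). At points with $u=0$ and $v\ne0$ we write $\Psi=v^Dy^D\Phi(1/y)$, where $y=u/v$. By (b) the matrix $y^D\Phi(1/y)$ is regular at $y=0$.
\end{proof}

Note that the corollary holds also for those pairs $(X,Y)$ for which $D$ is negative.

\section{The Exchange Lemma}

In this section and the next we assume that $|\F|\ge1000n^3$. We put $h=6n+4$ and fix a set $\Gamma$ of $h$ nonzero elements of $\F$. Let
\[
Z(x)=x\prod_{\gamma\in\Gamma}(x-\gamma),\qquad c_\gamma=-\frac{Z'(0)}{Z'(\gamma)},\qquad E(d)=\sum_{\gamma\in\Gamma}c_\gamma\gamma^d\quad(d\in\mathbb{Z}).
\]
Suppose $\theta$ is a rational function of degree less than $h$ whose poles in $\Fb$ are simple and lie outside $\Gamma\cup\{0\}$. Then $\theta/Z$ has degree at most $-2$, so its residues sum to zero. In other words,
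\begin{equation}
\label{interp}
\theta(0)-\sum_{\gamma\in\Gamma}c_\gamma\theta(\gamma)=-\sum_{\tau}\frac{Z'(0)}{Z(\tau)}\Res_\tau\theta,
\end{equation}
where $\tau$ runs over the poles of $\theta$. In particular, $E(0)=1$ and $E(d)=0$ for $0<d<h$.

Thus, if $A$ and $B$ are small nonnegative integers, then $E(2A+B)$ and $E(A+2B)$ are equal, since both of them test whether $A=B=0$. For the balances in the next lemma a negative value can be caused only by players of $X\setminus Y$. The lemma says that the resulting discrepancy can be divided among those players cheaply.

\begin{lemma}[Exchange lemma]
\label{exchange}
Let $A$ and $B$ be balances such that
\[
A\ge\alpha(Y)-\alpha(X),\qquad B\ge\beta(Y)-\beta(X)
\]
for some vectors $\alpha\in\{0,1,2\}^n$ and $\beta\in[0,3]^n$. Let $\varepsilon\in\{0,3\}$, and suppose that $2A+B+\varepsilon<h$ and $A+2B<h$. Then
\[
E(2A+B+\varepsilon)\,\Id_n\ \equiv_{30hn}\
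\begin{cases}
E(A+2B)\,\Id_n&\text{if }\varepsilon=0,\\
0&\text{if }\varepsilon=3.
\end{cases}
\]
\end{lemma}

\begin{proof}
{\em Step 1. The grid.} In the plane $\Fb^2$ with coordinates $(s,t)$ consider the $2h$ {\em grid lines} $s=\gamma$ and $t=\gamma$, where $\gamma\in\Gamma$. The points of $\Gamma\times\Gamma$ will be called {\em nodes}. Put
\[
P=s^2+t,\qquad Q=s+t^2.
\]
On a grid line the product $st$ vanishes only where the line meets a coordinate axis, and there $P$ and $Q$ are nonzero. So every point of a grid line has a well defined {\em first slope} $st/P$ and {\em second slope} $st/Q$ in $\Fb\cup\{\infty\}$. On the line $s=\gamma$ we have
\begin{equation}
\label{slopes}
st-\lambda P=(\gamma-\lambda)t-\lambda\gamma^2,\qquad st-\lambda Q=-(\lambda t^2-\gamma t+\lambda\gamma).
\end{equation}
On the line $t=\gamma$ the same holds with $s,t$ interchanged and $P,Q$ interchanged. Hence each of the two slopes takes any given nonzero value, $\infty$ included, at no more than $3h$ points of the grid lines. The quadratic in \eqref{slopes} has discriminant $\gamma(\gamma-4\lambda^2)$. So, if $\lambda\notin\Gamma\cup\{0\}$ and $4\lambda^2\notin\Gamma$, both polynomials in \eqref{slopes} have only simple zeros. This is true in every characteristic.\smallskip

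{\em Step 2. The choice of poles.} Call $\lambda\in\F$ {\em bad} if $\lambda\in\Gamma\cup\{0\}$, or $4\lambda^2\in\Gamma$, or $\lambda$ is a slope of a node, or $\lambda$ is a slope of a point of a grid line at which $PQ=0$. Since $h\le10n$, the number of bad elements is at most
\[
(h+1)+2h+2h^2+6h\le291n^2.
\]
Choose disjoint sets $\Xi_1,\ldots,\Xi_n\subset\F$ with $|\Xi_i|=\alpha_i$ containing no bad elements, and let $\Lambda_1$ be their union. At most $3h\cdot2n\le60n^2$ points of the grid lines have their first slope in $\Lambda_1$. Next choose disjoint sets $\Xi'_1,\ldots,\Xi'_n\subset\F$ with $|\Xi_i'|=U_i=\lfloor2n\beta_i\rfloor$ so that, for each chosen $\xi$, the power $\xi^{2n}$ is neither bad nor the second slope of one of those points. This excludes at most $2n\cdot351n^2$ elements of $\F$, and we need at most $6n^2$, so the choice is possible. Let $\Lambda_2$ be the set of these powers $\xi^{2n}$.

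A point of a grid line will be called {\em singular} if its first slope is in $\Lambda_1$ or its second slope is in $\Lambda_2$. By construction, at a singular point exactly one of these two conditions holds, and $PQ\ne0$. No singular point is a node or lies on an axis.\smallskip

{\em Step 3. A function of two variables.} Apply Lemma~\ref{poles} to the balance $A$ and the sets $\Xi_i$ with $m=N=1$. We get scalar functions $\Phi_A$ and $\Psi_A$. Apply it also to the balance $B$ and the sets $\Xi'_i$ with $m=n$ and $N=2n$. This is allowed because
\[
U(Y)-U(X)\le2n\bigl(\beta(Y)-\beta(X)\bigr)+n\le2nB+n.
\]
We get $n\times n$ matrices $\Phi_B$ and $\Psi_B$. We denote the kernels from part (c) of the lemma by $K_\xi$ in the first case and by $K'_\xi$ in the second. For each pair $(X,Y)$ define
\[
\Theta(s,t)=s^\varepsilon\,\Psi_A(P,st)\,\Psi_B(Q,st)=s^\varepsilon P^AQ^B\,\Phi_A(st/P)\,\Phi_B(st/Q).
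\]
By Corollary~\ref{homog}, $\Theta$ is regular at all nonsingular points of the grid lines, in particular at the nodes, and for $\gamma,\delta\in\Gamma$
\begin{equation}
\label{axes}
\Theta(\gamma,0)=\gamma^{2A+B+\varepsilon}\,\Id_n,\qquad
\Theta(0,\delta)=\begin{cases}\delta^{A+2B}\,\Id_n&\text{if }\varepsilon=0,\\0&\text{if }\varepsilon=3.\end{cases}
\end{equation}

On the line $s=\gamma$ the two slopes take the values $\gamma$ and $0$ at $t=\infty$. These values are bad, so they are not poles of $\Phi_A$ or $\Phi_B$. Therefore the entries of $\Theta(\gamma,t)$ have degree at most $A+2B<h$. In the same way the entries of $\Theta(s,\delta)$ have degree at most $2A+B+\varepsilon<h$.\smallskip

{\em Step 4. The residues.} Consider the restriction of $\Theta$ to a grid line, and a singular point $\tau$ of this line. Below, $P$, $Q$ and the slopes are evaluated at $\tau$, and $\kappa$ denotes a constant which depends on $\tau$ but not on $X$ or $Y$.

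Suppose first that the first slope of $\tau$ is $\xi\in\Xi_i$. The polar part of $\Phi_A(st/P)$ comes from the term $K_\xi P/(st-\xi P)$, whose denominator has a simple zero at $\tau$ by Step~1. All other factors of $\Theta$ are regular at $\tau$. So the pole is at most simple, and the residue equals
\begin{equation}
\label{res1}
\kappa\,P^AQ^B\,K_\xi\,\Phi_B(st/Q).
\end{equation}
Here $K_\xi$ is a scalar kernel of rank at most $1$, and $\Phi_B(st/Q)$ has rank at most $2n$ by Lemma~\ref{poles}(d). Hence \eqref{res1} has rank at most $2n$, and it belongs to player $i$.

Suppose now that the second slope of $\tau$ is $\lambda\in\Lambda_2$. For the same reason the pole is at most simple, and the residue is the sum of the kernels
\begin{equation}
\label{res2}
\kappa\,P^AQ^B\,\Phi_A(st/P)\,K'_\xi
\end{equation}
over all $\xi\in\bigcup_i\Xi'_i$ with $\xi^{2n}=\lambda$. The scalar kernel $\Phi_A(st/P)$ has rank at most $1$ by Lemma~\ref{poles}(d). Hence, for $\xi\in\Xi_i'$, the kernel \eqref{res2} has rank at most $1$ and belongs to player $i$.\smallskip

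{\em Step 5. Summation.} The values at the nodes cancel on the right-hand side of the identity
\begin{multline*}
\sum_\gamma c_\gamma\Theta(\gamma,0)-\sum_\delta c_\delta\Theta(0,\delta)\\
=\sum_\gamma c_\gamma\Bigl(\Theta(\gamma,0)-\sum_\delta c_\delta\Theta(\gamma,\delta)\Bigr)
-\sum_\delta c_\delta\Bigl(\Theta(0,\delta)-\sum_\gamma c_\gamma\Theta(\gamma,\delta)\Bigr).
\end{multline*}
By \eqref{axes} the left-hand side is the difference of the two kernels in the statement. By Steps 2--4, formula \eqref{interp} applies entrywise to each expression in large brackets. It turns the right-hand side into a linear combination of the kernels \eqref{res1} and \eqref{res2} with coefficients independent of $X$ and $Y$.

Let $K_i$ be the sum of the terms \eqref{res1} with $\xi\in\Xi_i$ and the terms \eqref{res2} with $\xi\in\Xi'_i$, taken with their coefficients. It belongs to player $i$. Each element of $\Xi_i$ or $\Xi_i'$ contributes at no more than $3h$ points, so the rank of $K_i$ is at most
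\[
3h\bigl(2n|\Xi_i|+|\Xi'_i|\bigr)\le3h(4n+6n)=30hn.
\]
Finally, for a fixed line and a fixed $\xi$, the corresponding terms are the values of one expression with coefficients in $\F$ at all zeros of a polynomial from \eqref{slopes}. The automorphisms of $\Fb$ over $\F$ permute these zeros. So the entries of $K_i$ lie in $\F$, and the lemma is proved.
\end{proof}

\section{Folding the Weights}

The exchange lemma deals only with bounded weights. To apply it to large ones we use the following function.

\begin{definition}
For real $x\ge0$ we put $\rho(x)=x$ if $x<1$, and $\rho(x)=1+x-\lfloor x\rfloor$ if $x\ge1$.
\end{definition}

Thus $0\le\rho(x)<2$, the difference $\rho(x)-x$ is an integer, and $\rho(x)=x$ for all $x<2$.

\begin{example}
For a player of weight $13$ the numbers $\rho(13/2^j)$, $j=4,3,2,1,0$, are $\frac{13}{16},\frac{13}{8},\frac54,\frac32,1$.
\end{example}

\begin{lemma}
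\label{fold}
For every $x\ge0$ we have $2\rho(x)-\rho(2x)\in\{0,1,2\}$ and $2\rho(2x)-\rho(x)\in[0,3]$.
\end{lemma}

\begin{proof}
If $x<1$, the two numbers are $0$ and $3x$. If $x\ge1$, then $\rho(x)$ and $\rho(2x)$ lie in $[1,2)$, so both numbers lie strictly between $0$ and $3$. The first is an integer since $\rho(x)-x$ and $\rho(2x)-2x$ are integers.
\end{proof}

\begin{theorem}
\label{upper}
Let $G=[q;w_1,\ldots,w_n]$ have integer weights at most $W$, and let $\F$ be a finite field with at least $1000n^3$ elements. Then $G$ has a perfect linear scheme over $\F$ with secret in $\F^n$ and information ratio at most
\[
60(3n+2)\bigl(\lfloor\log W\rfloor+1\bigr).
\]
\end{theorem}

\begin{proof}
Since $X$ is minimal winning and $Y$ is maximal losing,
\begin{equation}
\label{slack}
0\le w(X)-q<W,\qquad 1\le q-w(Y)\le W.
\end{equation}
Let $\ell=\lfloor\log W\rfloor$. For $j=0,\ldots,\ell$ put $\rho_j(x)=\rho(x/2^j)$ and
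\begin{align*}
a_j(X)&=\sum_{i\in X}\rho_j(w_i)-\rho_j\bigl(w(X)-q\bigr)-\frac q{2^j},\\
b_j(Y)&=\sum_{i\in Y}\rho_j(w_i)+\rho_j\bigl(q-w(Y)\bigr)-\frac q{2^j}.
\end{align*}
If $\rho_j(x)$ is replaced with $x/2^j$, both expressions become zero. This replacement changes them by integers, so $a_j(X)$ and $b_j(Y)$ are integers. Hence
\begin{equation}
\label{Dj}
D_j=b_j(Y)-a_j(X)=\sum_{i\in Y}\rho_j(w_i)-\sum_{i\in X}\rho_j(w_i)+\rho_j\bigl(w(X)-q\bigr)+\rho_j\bigl(q-w(Y)\bigr)
\end{equation}
is a balance. As $|Y|\le n-1$, we have $D_j<2(n-1)+4$, and therefore $3D_j\le6n+3<h$.

We begin with $j=\ell$. By \eqref{slack} all arguments of $\rho_\ell$ in \eqref{Dj} are less than $2^{\ell+1}$, and there $\rho_\ell(x)=x/2^\ell$. So $D_\ell=0$ and
\begin{equation}
\label{start}
E(3D_\ell)\,\Id_n=\Id_n.
\end{equation}

Now let $0\le j<\ell$. Put $A=2D_{j+1}-D_j$ and $B=2D_j-D_{j+1}$, and
\[
\alpha_i=2\rho_{j+1}(w_i)-\rho_j(w_i),\qquad\beta_i=2\rho_j(w_i)-\rho_{j+1}(w_i).
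\]
By Lemma~\ref{fold} we have $\alpha\in\{0,1,2\}^n$ and $\beta\in[0,3]^n$. By the same lemma, the last two terms of \eqref{Dj} make nonnegative contributions to both $A$ and $B$. Thus $A\ge\alpha(Y)-\alpha(X)$ and $B\ge\beta(Y)-\beta(X)$. Since $2A+B=3D_{j+1}$ and $A+2B=3D_j$, Lemma~\ref{exchange} with $\varepsilon=0$ gives
\begin{equation}
\label{step}
E(3D_{j+1})\,\Id_n\equiv_{30hn}E(3D_j)\,\Id_n.
\end{equation}

Finally, put $A=B=D_0-1$ and $\alpha_i=\beta_i=\rho(w_i)\in\{0,1\}$. For $j=0$ the last term of \eqref{Dj} equals $1$, because $q-w(Y)$ is a positive integer. So $D_0-1\ge\alpha(Y)-\alpha(X)$. Since $2A+B+3=3D_0$, Lemma~\ref{exchange} with $\varepsilon=3$ gives
\begin{equation}
\label{end}
E(3D_0)\,\Id_n\equiv_{30hn}0.
\end{equation}

From \eqref{start}--\eqref{end} we get $\Id_n\equiv_r0$ with $r=30hn(\ell+1)$. By Proposition~\ref{scheme} there is a perfect linear scheme with secret in $\F^n$ and shares in $\F^r$, and $r/n=60(3n+2)(\ell+1)$.
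\end{proof}

Although the dealer in Proposition~\ref{scheme} uses a random vector for every maximal losing coalition, the secret and the shares together are uniformly distributed on a subspace of $\F^{n+nr}$. So the scheme can be given by a matrix with at most $n+nr$ rows and columns. Once this matrix is known, sharing and reconstruction are done by linear algebra. We make no claim about the time needed to compute it from the weights.

\section{Weighted Games Which Are Far from Ideal}

\begin{definition}
For $k\ge1$ let $G_k$ be the weighted game with $4k-1$ players: players $x_1,\ldots,x_k$, where $x_i$ has weight $k+i$; players $y_1,\ldots,y_k$, where $y_j$ has weight $j$; and players $z_1,\ldots,z_{2k-1}$ of weight $1$. The quota $q$ is the weight of the coalition $X=\{x_1,\ldots,x_k\}$.
\end{definition}

If $x_i$ leaves $X$ and $y_j$ joins it, the new coalition needs exactly $k+i-j$ of the players $z_t$ in order to win. These differences take the place of the cyclic matchings in the access structure of \citet{Williamson}.

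\begin{theorem}
\label{lower}
In every perfect scheme for $G_k$
\[
\sum_{i=1}^kH(x_i)+\sum_{j=1}^kH(y_j)\ge k^2H(S).
\]
In particular, $\sigma(G_k)\ge k/2$.
\end{theorem}

\begin{proof}
Let $X_i=X\setminus\{x_i\}$ and $Z_t=\{z_1,\ldots,z_t\}$, with $Z_0=\emptyset$. Given $i$ and $j$, put $t=k+i-j$, so that $1\le t\le2k-1$. The coalition $X_i\cup\{y_j\}\cup Z_{t-1}$ has weight $q-1$. It is losing, and it becomes winning when either $x_i$ or $z_t$ is added. By Lemma~\ref{info} and the chain rule,
\begin{align*}
H(S)&\le I(x_i;z_t\mid X_i,y_j,Z_{t-1})\le I(x_i,y_j;z_t\mid X_i,Z_{t-1})\\
&=I(x_i;z_t\mid X_i,Z_{t-1})+I(y_j;z_t\mid X,Z_{t-1}).
\end{align*}
We add these inequalities over all $k^2$ pairs $(i,j)$. For fixed $i$, different values of $j$ give different values of $t$, so the first terms add up to at most
\[
\sum_{t=1}^{2k-1}I(x_i;z_t\mid X_i,Z_{t-1})=I(x_i;Z_{2k-1}\mid X_i)\le H(x_i).
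\]
Similarly, for fixed $j$ the second terms add up to at most $I(y_j;Z_{2k-1}\mid X)\le H(y_j)$. This proves the inequality, and one of its $2k$ summands is at least $kH(S)/2$.
\end{proof}

The largest weight in $G_k$ is $2k$, so for this game Shamir's scheme is within a factor $4$ of the optimum.

\section{The Main Theorem}

We can now state our main result. Recall that $\sigma(n,W)$ is the maximum of $\sigma(G)$ over all games on $n$ players with nonnegative integer weights at most $W$.

\begin{theorem}
\label{main}
For all positive integers $n$ and $W$,
\[
\tfrac1{16}\min(n,W)\ \le\ \sigma(n,W)\ \le\ \min\bigl(W,\ 300\,n\log(2W)\bigr).
\]
The upper bound is achieved by linear schemes, and the lower bound holds for all perfect schemes.
\end{theorem}

\begin{proof}
The upper bound $W$ is given by the scheme of \citet{Shamir}. The other one follows from Theorem~\ref{upper}, since $3n+2\le5n$.

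Let $M=\min(n,W)$. If $M<4$, the lower bound follows from $\sigma(n,W)\ge1$. Otherwise let $k=\lfloor M/4\rfloor\ge M/8$. The game $G_k$ has at most $n$ players and weights at most $W$, and we add players of weight zero to make their number exactly $n$. Any scheme for the enlarged game restricts to a scheme for $G_k$. By Theorem~\ref{lower} its information ratio is at least $k/2\ge M/16$.
\end{proof}

\begin{corollary}
If $W=O(n)$, then $\sigma(n,W)=\Theta(W)$. If $n\le W\le n^{O(1)}$, then $\sigma(n,W)$ is $\Omega(n)$ and $O(n\log n)$. If $n\le W\le2^{n^{o(1)}}$, then $\sigma(n,W)=n^{1+o(1)}$.
\end{corollary}

\begin{corollary}
\label{cor:all}
Every weighted game on $n\ge2$ players, with arbitrary real weights, has a perfect linear scheme with information ratio $O(n^2\log n)$ for secrets of $\Theta(n\log n)$ bits. In particular, a one-bit secret can be shared with shares of $O(n^3\log^2n)$ bits.
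\end{corollary}

\begin{proof}
By Theorem~\ref{muroga} we may assume that the weights are integers and $\log W=O(n\log n)$. We apply Theorem~\ref{upper} over a field of characteristic $2$ with between $1000n^3$ and $2000n^3$ elements. The secret consists of $n$ field elements and each share of $O(n^3\log n)$ of them. A shorter secret is padded with random bits.
\end{proof}

It remains open whether the factor $\log(2W)$ in Theorem~\ref{main} can be removed, that is, whether every weighted game has information ratio $O(n)$. A negative answer would need tools beyond those of Section~7, since the Shannon inequalities cannot prove a lower bound larger than $n$ for any game \citep{Csirmaz}.

\end{document}
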